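\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{A Sharp Square Root Barrier for Time Parallel Methods\\
Built from Spatial Solves with Time Dependent Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the scalability of time multigrid can be kept
when the spatial operator depends on time. We count sequential rounds
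of spatial solves, allowing arbitrarily many solves per round and
arbitrary averages of the operators over time, as they occur on coarse
levels. Consider $N$ steps of an A-stable one step method with
stability function $R$, and a tolerance $\varepsilon$ bounded away from
one with $\ln(1/\varepsilon)=o(N)$. In the worst case over symmetric
positive definite operators of arbitrary size, with no bound on their
variation in time, the optimal number of rounds is asymptotic to
$\sqrt{2\gamma N\ln(1/\varepsilon)}$, where
$\gamma=\sup_{x>0}(1-R(-x))/(1+R(-x))$, provided $\gamma$ is finite.
For DG-discretizations of even degree, $\gamma=1$. If $\gamma=\infty$,
as for Crank--Nicolson, all $N$ rounds are needed. For nonsymmetric
operators with positive definite symmetric part and DG of degree $p$,
the exponent of $N$ becomes $(2p+1)/(2p+2)$, and we again find the
constant.
\end{abstract}

\noindent\textbf{Key words.} Time multigrid, DG time stepping,
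non-autonomous problems, lower bounds

\noindent\textbf{AMS subject classifications.} 65M55, 65L60, 65Y05, 65Y20

\section{Introduction}

Time parallel methods replace a long chain of spatial solves by a short
chain of many simultaneous ones, see the survey \cite{GWZ}. For
parabolic problems, multigrid has served this purpose since the work of
Hackbusch \cite{Hackbusch} and of Horton and Vandewalle \cite{HV}, and
later in the form of MGRIT \cite{MGRIT}, a multilevel relative of
parareal \cite{LMT}. Gander and Neum\"uller showed in \cite{GN1} that
very simple components suffice: a discontinuous Galerkin (DG) scheme,
damped block Jacobi smoothing and the natural transfer operators. For a
scalar model problem, their Fourier analysis bounds the smoothing
factor by $1/\sqrt2$ and, for the lowest degree, the two-grid factor by
$1/2$. The scheme enters the smoothing analysis only through its
stability function, and their experiments scale up to $2^{30}$ time
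steps. The method is applied to the heat equation in \cite{GN2}.

A scalar analysis requires spatial operators that can be diagonalized
once for all times. Under this assumption, Southworth \cite{Southworth}
obtained two-level bounds also for time dependent problems. Ruprecht,
Speck and Krause \cite{RSK} found in experiments that a time dependent
diffusion coefficient hardly affects parareal. Neum\"uller and Smears
\cite{NS} constructed a solver whose rate is independent of the number
of time steps, for symmetric operators that need not commute but are
uniformly spectrally equivalent. In the other direction, the classical
lower bounds for linear problems are logarithmic, see Worley
\cite{Worley}.

We ask in this paper how far the scalability found in \cite{GN1}
extends if one assumes neither commutativity nor uniform spectral
equivalence. Our model problem is
\begin{equation}\label{model}
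 \partial_t u(t)+A(t)u(t)=0\quad\text{for }t\in(0,T),\qquad
 u(0)=u_0\in\IR^{N_x},
\end{equation}
with $A(t)=A_n$ on the $n$-th of $N$ time steps. We count rounds of
simultaneous solves, each solve involving an arbitrary linear
combination of the $A_n$, and we take the worst case over all $N_x$.
Let $\varepsilon$ be the tolerance and $L:=\ln(1/\varepsilon)$, with
$L$ bounded away from zero and $L=o(N)$. For symmetric positive
definite $A_n$, we prove that the best possible number of rounds is
\[
 (1+o(1))\sqrt{2\gamma NL},\qquad
 \gamma=\sup_{x>0}\frac{1-R(-x)}{1+R(-x)},
\]
for every consistent A-stable stability function $R$ with
$\gamma<\infty$, and that it is $N$ if $\gamma=\infty$. For DG of
degree $p$ and matrices with positive definite symmetric part, it is
$(1+o(1))(N^{2p+1}L/\beta_p)^{1/(2p+2)}$ with an explicit $\beta_p$.
In particular, no choice of damping parameters and no fixed number of
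smoothing steps makes the V-cycle scalable on the class of all
symmetric positive definite problems.

The difficulty lies in the coarse levels. If solves were allowed only
with the individual $A_n$, a lower bound of order $\sqrt{NL}$ for
backward Euler would follow with diagonal matrices from the approximate
degree of the AND function \cite{NSz,BCWZ}. Galerkin coarse operators
however contain averages of the $A_n$. Commuting symmetric matrices are
all polynomials in one generic average, so such examples are solved in
a single round. We therefore use anticommuting matrices, for which a
solve with any average is worth no more than one matrix-vector product.

Several ingredients are classical. Confining the iterates to a slowly
growing subspace goes back to Nemirovsky and Yudin \cite{NY}, see
\cite{AS,WS} for versions with exact solves. We also use the matrices
of Jordan and Wigner \cite{JW}, Cartan's pure spinors \cite{Chevalley},
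and the idea of dragging a vector along by slowly turning projections
\cite{AV}. Our upper bounds combine a M\"obius transformation of the
coefficients, as used by Eyre and Milton \cite{EM} for composites, with
a summation method of Babenko \cite{Babenko}. The closest earlier work
on upper bounds concerns square root fast-forwarding in quantum
algorithms \cite{HJ,FQSP}. Ordered products of noncommuting positive
contractions are approximated by low degree polynomials in
\cite[Section~5]{FQSP}, and we do not claim the order of our upper
bound as new in that case. Our contributions are the lower bounds in
the presence of averages, and the exact dependence of exponent and
constant on the time stepping scheme.

In Section~\ref{sec:disc} we recall the discretization. In
Section~\ref{sec:mg} we show that the two-grid estimate breaks down
already for $2\times2$ matrices, and we define rounds.
Section~\ref{sec:ana} contains the lower and upper bounds, which lead
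to Theorems~\ref{thm:sym} and~\ref{thm:acc}. We evaluate the bounds for
the problem sizes of \cite{GN1} in Section~\ref{sec:num}, and discuss
their scope in Section~\ref{sec:con}.

\section{Discretization}\label{sec:disc}

Let $t_n=n\tau$ with $\tau=T/N$, and let
$A(t)=A_n\in\IR^{N_x\times N_x}$ on $(t_{n-1},t_n)$. We call the
problem \emph{symmetric} if all $A_n$ are symmetric positive definite,
and \emph{accretive} if all $A_n+A_n^\top$ are positive definite. All
norms are Euclidean norms or the induced matrix norms.

\subsection{Linear system}

Let $\psi(t)$ be the column vector of a basis of the polynomials of
degree at most $p$ on $[t_{n-1},t_n]$, obtained from one reference
basis. The DG scheme for the coefficients
$\mathbf u_n\in\IR^{p+1}\otimes\IR^{N_x}$ reads
\begin{equation}\label{dg}
 D_n\mathbf u_n=(N_\tau\otimes I)\mathbf u_{n-1},\qquad
 D_n:=K_\tau\otimes I+\int_{t_{n-1}}^{t_n}\psi\psi^\top\otimes A(t)\,dt,
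\end{equation}
where
$K_\tau:=\psi(t_n)\psi(t_n)^\top-\int_{t_{n-1}}^{t_n}\psi'\psi^\top dt$
and $N_\tau:=\psi(t_{n-1})\psi(t_n)^\top$. For $n=1$ the right hand
side is $\psi(t_0)\otimes u_0$. Since $K_\tau+K_\tau^\top$ is positive
semidefinite, $D_n$ is invertible for every accretive $A(t)$. We
collect the equations (\ref{dg}) in one system
$\mathcal L\mathbf u=\mathbf f$. The values $u_n$ at the right
endpoints satisfy
\begin{equation}\label{onestep}
 u_n=T_nu_{n-1},\qquad T_n:=R(-\tau A_n),
\end{equation}
where $R=P/Q$ is the $(p,p+1)$ Pad\'e approximation of $e^z$,
\[
 P(z)=\int_0^\infty\frac{t^{p+1}(t+z)^p}{(2p+1)!}e^{-t}dt,\qquad
 Q(z)=\int_0^\infty\frac{t^{p}(t-z)^{p+1}}{(2p+1)!}e^{-t}dt.
\]
This function is A-stable, and $R(z)=e^z+O(z^{2p+2})$, see
\cite{GN1,HW}. For $p=0$ we obtain backward Euler.

\subsection{General properties}

More generally, we consider (\ref{onestep}) for any rational function
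$R$ with real coefficients such that
\begin{equation}\label{astable}
 R(z)=1+z+O(z^2),\qquad |R(z)|\le1\quad\text{for }\Re z\le0,
\end{equation}
and we define
\[
 \alpha:=\inf_{x>0}R(-x)\in[-1,1),\qquad
 \gamma:=\frac{1-\alpha}{1+\alpha}\in(0,\infty].
\]
We will use von Neumann's inequality \cite{vN}: if $\|C\|\le1$ and
$\Phi$ is rational and bounded on the closed unit disc, then
$\|\Phi(C)\|\le\max_{|w|\le1}|\Phi(w)|$. For an accretive problem and
any $\delta>0$ we have
\begin{equation}\label{cayley}
 T_n=\Phi(C_n),\qquad
 \Phi(w)=R\Big(-\delta\frac{1+w}{1-w}\Big),\qquad
 C_n=(\tau A_n-\delta I)(\tau A_n+\delta I)^{-1},
\end{equation}
with $\|C_n\|<1$. Hence $\|T_n\|\le1$. The next lemma collects what we
need to know about the DG schemes.

\begin{lemma}\label{lem:pade}
Let $R$ be the stability function of DG of degree $p$, and let
$\beta_p:=\frac12\big(p!/(2p+1)!\big)^2$.
\begin{itemize}
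\item[(i)] The set $\{z\in\IC:|R(z)|\ge1\}$, with the poles included,
is compact, and all its points except $0$ have positive real part.
As $z\to0$,
\begin{equation}\label{local}
 \ln|R(z)|=(1+o(1))\Re z-(\beta_p+o(1))|z|^{2p+2}.
\end{equation}
\item[(ii)] We have $1\le\gamma<\infty$. Moreover, $\gamma=1$ for even
$p$, and $\gamma=(3+6\sqrt3)/11$ for $p=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The polynomial $|Q(iy)|^2-|P(iy)|^2$ in $y\in\IR$ has degree $2p+2$
and leading coefficient $2\beta_p$, and it is $O(y^{2p+2})$ at zero.
It thus equals $2\beta_py^{2p+2}$. Hence $|R(iy)|<1$ for $y\ne0$, and
$\ln|R(iy)|=-(\beta_p+o(1))y^{2p+2}$. By the maximum principle
$|R(z)|<1$ for $\Re z<0$, and $R(\infty)=0$ gives compactness. For
$z=\xi+iy\to0$ we have $\partial_\xi\ln|R|=\Re(R'/R)\to1$ and
$|z|^{2p+2}-y^{2p+2}=O(\xi^2)$, which proves (\ref{local}).

From $R(0)=1$, $R(\infty)=0$ and $|R(-x)|<1$ for $x>0$ we get
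$-1<\alpha\le0$. For even $p$, both integrals above are positive at
$z=-x$, so that $\alpha=0$. For $p=1$, the function
$R(-x)=(6-2x)/(6+4x+x^2)$ takes its minimum $(5-3\sqrt3)/2$ at
$x=3+3\sqrt3$.
\end{proof}

\section{Multigrid method}\label{sec:mg}

The smoother of \cite{GN1} is the damped block Jacobi step
\begin{equation}\label{jacobi}
 \mathbf y_n\mapsto(1-\omega)\mathbf y_n
 +\omega D_n^{-1}\big[\mathbf f_n+(N_\tau\otimes I)\mathbf y_{n-1}\big],
 \qquad \mathbf y_0:=0,
\end{equation}
carried out for all $n$ at once. We denote by $\nu$ the total number of
pre- and post-smoothing steps. The prolongation $\mathcal P$ embeds the
piecewise polynomials on the mesh with step $2\tau$ into those on the
mesh with step $\tau$, and the restriction is $\mathcal P^\top$. The
coarse matrix $\mathcal P^\top\mathcal L\mathcal P$ is the DG matrix
(\ref{dg}) of the coarse mesh. For the scalar problem with $p=0$ and
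$\nu=2$, the two-grid factor in \cite{GN1} is at most $1/2$. No such
bound survives for symmetric problems.

\begin{theorem}\label{thm:twogrid}
Let $p=0$, let $N$ be even, and fix $\nu$, $\omega\in\IR$ and
$\varepsilon\in(0,1)$. There is a symmetric problem with $N_x=2$ for
which the two-grid method, started from zero, has an error larger than
$\varepsilon\|u_0\|$ at time $T$ after $j$ cycles, for all
$j<N/(\nu+1)$.
\end{theorem}

\begin{proof}
Choose $\phi\in(0,\pi/2)$ with $\cos^N\phi>\varepsilon$. Let
$v_n:=(\cos n\phi,\sin n\phi)^\top$, $u_0:=v_0$,
$B_n:=I-v_nv_n^\top$ and $\tau A_n:=\Lambda B_n+\Lambda^{-1}I$. As
$\Lambda\to\infty$, we have $D_n^{-1}=T_n\to v_nv_n^\top$, and hence
$\|u_N\|\to\cos^N\phi$. Furthermore
$\Lambda^{-1}\mathcal L\to\mathcal B:=\mathrm{diag}(B_n)$, and
$\mathcal P^\top\mathcal B\mathcal P=\mathrm{diag}(B_{2n-1}+B_{2n})$ is
invertible. The coarse grid correction therefore converges to the map
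\[
 \mathbf y\mapsto\mathbf y-\mathcal P
 (\mathcal P^\top\mathcal B\mathcal P)^{-1}\mathcal P^\top\mathcal B\mathbf y,
\]
which couples only the steps $2n-1$ and $2n$. In the limit, each
smoothing step and each correction thus advances the last nonzero block
of the iterate by at most one. The last block after $j<N/(\nu+1)$
cycles tends to zero, and it suffices to take $\Lambda$ large.
\end{proof}

One could hope to repair this with other coarse operators, smoothers or
cycles. To treat such modifications together, we introduce

\begin{definition}[Rounds]\label{def:rounds}
An \emph{average} is any matrix $\bar A=\sum_nc_nA_n$ with $c_n\in\IC$.
A \emph{spatial solve} maps a vector $v$ to $\varphi(\bar A)v$, where
$\bar A$ is an average and $\varphi$ is a complex polynomial of any
degree. Let $\cK_0:=\IC u_0$, and let $\cK_{k+1}$ be the span of the
results of all spatial solves applied to vectors in $\cK_k$. For a
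class of problems, we define
\[
 E_k(N):=\sup\dist(u_N,\cK_k),\qquad
 k(N,\varepsilon):=\min\{k:E_k(N)\le\varepsilon\}.
\]
The supremum is taken over all $N_x$, all problems in the class and all
$\|u_0\|\le1$. The superscripts $\mathrm{sym}$ and $\mathrm{acc}$ refer
to symmetric and accretive problems.
\end{definition}

The space $\cK_k$ contains everything that arbitrarily many processors
can form from $u_0$ in $k$ rounds. Linear combinations are free, and
their coefficients may depend on the problem in any way, so that
transfer operators in time, Fourier transforms in time and Krylov
acceleration cost nothing. By the Cayley--Hamilton theorem, every
rational function of an average is a spatial solve. This includes
complex shifted solves, and time steps of any length with a frozen or
averaged operator. Sequential time stepping shows that
$k(N,\varepsilon)\le N$. Access to matrix entries and coarsening in
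space are not part of the model.

For $p\ge1$, a coarse DG block contains several averages. Our examples
will have a structure that controls such blocks as well. We say that a
problem is of \emph{Clifford type} if
\[
 A_n=\mu_nI+X_n,\qquad \mu_n>0,\qquad
 X_nX_{n'}+X_{n'}X_n\in\IR I\quad\text{for all }n,n'.
\]

\begin{lemma}\label{lem:clifford}
For a problem of Clifford type, $\cK_k$ is spanned by the vectors
$X_{n_1}\cdots X_{n_j}u_0$ with $0\le j\le k$. Every matrix in the
algebra generated by $I$ and $q$ averages maps $\cK_k$ into
$\cK_{k+q}$.
\end{lemma}

\begin{proof}
Up to multiples of $I$, the $q$ averages are linear combinations
$Y_1,\dots,Y_q$ of the $X_n$, so that $Y_iY_j+Y_jY_i\in\IC I$. With
these relations, every product of the $Y_i$ reduces to a linear
combination of products with strictly increasing indices, which have at
most $q$ factors. For $q=1$ this shows that each spatial solve is a
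linear combination of $I$ and the $X_n$. Since each $X_n$ is itself a
spatial solve, both statements follow.
\end{proof}

\section{Analysis of the number of rounds}\label{sec:ana}

\subsection{Lower bounds}

For $M\ge1$, let $H$ be the real Euclidean space with orthonormal basis
$e_S$, $S\subset\{1,\dots,M\}$. We call $|S|$ the \emph{degree} of
$e_S$, and we denote by $\Pi_a$ the orthogonal projection onto the span
of the $e_S$ with $|S|\le a$. The Jordan--Wigner matrices are defined by
\[
 b_je_S:=(-1)^{|S\cap\{1,\dots,j-1\}|}e_{S\cup\{j\}}\quad(j\notin S),
 \qquad b_je_S:=0\quad(j\in S).
\]
For $f\in\IR^M$ let $b(f):=\sum_jf_jb_j$. One checks on the basis that
\[
 b(f)b(f')+b(f')b(f)=0,\qquad
 b(f)b(f')^\top+b(f')^\top b(f)=(f\cdot f')I.
\]
We further set $Z_ze_S:=z^{|S|}e_S$ and
\[
 W(f):=b(f)+b(f)^\top,\qquad J(f):=b(f)-b(f)^\top,\qquad
 \Gamma:=Z_{-1},
\]
and we introduce two real spaces of matrices,
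\[
 \cX:=\{\mu\Gamma+W(f):\mu\in\IR,\ f\in\IR^M\},\qquad
 \cY:=\{\mu I+J(f):\mu\in\IR,\ f\in\IR^M\}.
\]
Since $\Gamma$ anticommutes with $b(f)$ and $b(f)^\top$, we obtain
\begin{equation}\label{relations}
\begin{gathered}
 (\mu\Gamma+W(f))^2=(\mu^2+\|f\|^2)I,\qquad
 J(f)J(f')+J(f')J(f)=-2(f\cdot f')I,\\
 XJ(f)=-J(f)X\quad\text{for all }X\in\cX.
\end{gathered}
\end{equation}
The matrices in $\cX$ are symmetric, and those in $\cX$ and $\cY$ raise
the degree by at most one. For $\|f\|=1$, the matrix
$e^{\theta J(f)}=\cos\theta\,I+\sin\theta\,J(f)$ is orthogonal. We
record how a vector $\chi=\sum_S\chi_Se_S$ is distributed over the
degrees by the polynomial
\[
 G_\chi(z):=\chi^\top Z_z\chi=\sum_S\chi_S^2z^{|S|}.
\]
We want the solution to move to high degrees with little loss in norm.
Rotations $e^{\theta J(f)}$ can achieve this, but for symmetric
problems we must imitate them by symmetric matrices. This is possible
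on the following vectors, which are real pure spinors.

\begin{definition}[Pure vector]
A unit vector $\chi\in H$ is \emph{pure} if $\cX\chi=\cY\chi$.
\end{definition}

\begin{lemma}\label{lem:pure}
The vector $e_\emptyset$ is pure. If $\chi$ is pure, $\|f\|=1$ and
$\theta\in\IR$, then $e^{\theta J(f)}\chi$ is pure, and there is an
$X\in\cX$ with $X^2=I$ and $X\chi=e^{\theta J(f)}\chi$.
\end{lemma}

\begin{proof}
Both $\cX e_\emptyset$ and $\cY e_\emptyset$ equal the range of
$\Pi_1$. Let $U:=e^{\theta J(f)}$. By (\ref{relations}) we have $UXU=X$
for $X\in\cX$, and $UJ(f')U=J(f')$ for $f'\perp f$. The map
$Y\mapsto UYU$ also maps the span of $I$ and $J(f)$ onto itself. Hence
$U\cY U=\cY$, and
\[
 U\cX U\chi=\cX\chi=\cY\chi=U\cY U\chi .
\]
Multiplying by $U^{-1}$ shows that $U\chi$ is pure. Since $U\in\cY$,
there is an $X\in\cX$ with $X\chi=U\chi$. The matrix $X$ is symmetric,
$X^2$ is a multiple of $I$, and $\|X\chi\|=1$, so that $X^2=I$.
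\end{proof}

The next lemma provides a direction in which a rotation increases the
degree.

\begin{lemma}\label{lem:drift}
Let $\chi$ be pure with $G_\chi(-1)=0$. Then there is a unit vector
$f\in\IR^M$ such that for all $\theta\in\IR$
\[
 G_{e^{\theta J(f)}\chi}(z)
 =\frac{(1-\sin2\theta)+(1+\sin2\theta)z}{1+z}\,G_\chi(z).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pure} with $\theta=0$ gives $X=\mu\Gamma+W(f)$ with
$X\chi=\chi$ and $\mu^2+\|f\|^2=1$. From $X\Gamma+\Gamma X=2\mu I$ we
get $\mu=\chi^\top\Gamma\chi=G_\chi(-1)=0$. Thus $\|f\|=1$ and
$W(f)\chi=\chi$.

Let $b:=b(f)$ and $y:=b^\top\chi$. Then $\chi=y+b\chi$, and $b^2=0$
implies $b\chi=by$ and $b^\top y=0$. Hence $b^\top by=y$, and
\[
 \chi=y+by,\qquad
 e^{\theta J(f)}\chi=(\cos\theta-\sin\theta)y+(\cos\theta+\sin\theta)by.
\]
Using $Z_zb=zbZ_z$ we find
\[
 y^\top Z_zby=z(b^\top y)^\top Z_zy=0,\qquad
 (by)^\top Z_zby=z(b^\top by)^\top Z_zy=zG_y(z).
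\]
Therefore $G_{\xi y+\eta by}(z)=(\xi^2+\eta^2z)G_y(z)$ for
$\xi,\eta\in\IR$. The statement follows from
$(\cos\theta\pm\sin\theta)^2=1\pm\sin2\theta$.
\end{proof}

We can now construct the examples.

\begin{lemma}\label{lem:lower}
Let $R$ satisfy (\ref{astable}), and let $w=ge^{i\phi}$ with $g>0$. Let
$M,m\ge1$ and $k\ge0$ be integers and $t>0$, with
\begin{equation}\label{cond}
 Mm\le N,\qquad k+2t<\frac M2\sin(2m\phi).
\end{equation}
If $w$ lies on the circle with diameter $[\alpha,1]$, then
\[
 E_k^{\mathrm{sym}}(N)\ge g^N-2e^{-t^2/M}.
\]
If $w=R(iy)$ for some $y\in\IR$, the same bound holds for
$E_k^{\mathrm{acc}}(N)$. Both bounds remain true if the supremum is
restricted to problems of Clifford type.
\end{lemma}

\begin{proof}
We first replace $w$ by a nearby number $w'=g'e^{i\phi'}$. In the
symmetric case we write
$w=\frac{1+\alpha}2+\frac{1-\alpha}2e^{i\theta}$. For $x_1,x_2>0$ we
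define $c$, $d$ and $w'$ by
\[
 c+d=R(-x_1),\qquad c-d=R(-x_2),\qquad w':=c+de^{i\theta}.
\]
In the accretive case we set $w':=R(-x_1+iy)$. As $x_1\to0$ and
$R(-x_2)\to\alpha$, we have $g'\to g$ and can choose $\phi'\to\phi$. We
may thus assume that (\ref{cond}) holds for $\phi'$, and that
$R(-x_1)>0$.

For every pure $\chi$ and every unit vector $f$, there is a matrix $A$
in the class under consideration such that
\begin{equation}\label{step}
 R(-\tau A)\chi=g'e^{\phi'J(f)}\chi .
\end{equation}
Indeed, in the accretive case we take $\tau A:=x_1I-yJ(f)$ and use
$J(f)^2=-I$. In the symmetric case we take $X$ from
Lemma~\ref{lem:pure} and set
\begin{equation}\label{symA}
 \tau A:=\frac{x_1+x_2}2I+\frac{x_1-x_2}2X.
\end{equation}
This matrix is symmetric, with eigenvalue $x_1$ where $X=1$ and $x_2$
where $X=-1$. Hence $R(-\tau A)=cI+dX$, and
$R(-\tau A)\chi=(cI+de^{\theta J(f)})\chi$, which is (\ref{step}).

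We start from the vector
\[
 \chi_0:=e^{\frac\pi4(b_1-b_1^\top)}\cdots
 e^{\frac\pi4(b_M-b_M^\top)}e_\emptyset=2^{-M/2}\sum_Se_S,
\]
which is pure by Lemma~\ref{lem:pure}. With
$\sigma:=\frac12(1+\sin(2m\phi'))$, we construct pure vectors $\chi_j$
such that
\begin{equation}\label{binomial}
 G_{\chi_j}(z)=\Big(\frac{1+z}2\Big)^{M-j}(1-\sigma+\sigma z)^j,
 \qquad j=0,\dots,M.
\end{equation}
This holds for $j=0$. If it holds for some $j<M$, then
$G_{\chi_j}(-1)=0$. We take $f$ from Lemma~\ref{lem:drift}, and
$\chi_{j+1}:=e^{m\phi'J(f)}\chi_j$ satisfies (\ref{binomial}) as well.
Applying (\ref{step}) to the pure vectors $e^{l\phi'J(f)}\chi_j$ for
$l=0,\dots,m-1$, we obtain $m$ time steps that map $\chi_j$ to
$(g')^m\chi_{j+1}$. This defines $A_1,\dots,A_{Mm}$, and for the
remaining steps we set $\tau A_n:=x_1I$. The problem is of Clifford
type by (\ref{relations}) and polarization, and
\[
 T_N\cdots T_1\chi_0=\kappa\chi_M,\qquad
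 \kappa:=(g')^{Mm}R(-x_1)^{N-Mm}\le1.
\]

By (\ref{binomial}), the degrees in $\chi_0$ and $\chi_M$ have binomial
distributions with $M$ trials and means $M/2$ and $\sigma M$.
Hoeffding's inequality \cite{Hoeffding} bounds the probability of a
deviation of at least $t$ from the mean, in a given direction, by
$e^{-2t^2/M}$. We choose the initial value
$u_0:=\Pi_{M/2+t}\chi_0$ and set $a:=M/2+t+k$. Since $a<\sigma M-t$ by
(\ref{cond}), we get
\[
 \|\chi_0-u_0\|\le e^{-t^2/M},\qquad \|\Pi_a\chi_M\|\le e^{-t^2/M}.
\]
By Lemma~\ref{lem:clifford}, the vectors in $\cK_k$ contain no degree
above $a$. Using $\|T_n\|\le1$, we conclude that
\[
 \dist(u_N,\cK_k)\ge\|(I-\Pi_a)u_N\|
 \ge\kappa\|(I-\Pi_a)\chi_M\|-\|\chi_0-u_0\|
 \ge\kappa-2e^{-t^2/M}.
\]
In the limit, $\kappa\to g^{Mm}\ge g^N$, which completes the proof.
\end{proof}

\begin{remark}\label{rem:blackbox}
The restriction to vectors formed from $u_0$ can be removed by the
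resisting oracle argument of \cite{NY}. Consider a deterministic
algorithm that sees the $A_n$ only through $k$ rounds of spatial
solves, whose total number is bounded independently of $N_x$. It may
submit and return arbitrary vectors. For an isometry
$V:H\to\IR^{N_x}$ with $N_x$ large, we give it the matrices
$\mu_nI+VX_nV^\top$ and the initial value $Vu_0$. If $V^\top v$
contains only degrees up to $j$, the result of a solve applied to $v$
depends only on the restriction of $V$ to the degrees up to $j+1$. Let
$j_0$ be the highest degree in $u_0$, and fix $V$ up to this degree.
Once the vectors of round $i$ are submitted, we define $V$ on degree
$j_0+i$ with range orthogonal to all vectors submitted so far. At the
end we do the same for the remaining degrees, including now the output.
The error is then at least $\|(I-\Pi_{j_0+k})u_N\|$, which is bounded
below as in the proof above.
\end{remark}

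\subsection{Upper bounds}

To obtain matching algorithms, we embed the problem into a holomorphic
family which starts from a scalar recurrence.

\begin{lemma}\label{lem:upper}
Let $s>0$ and $h\ge0$, and let $\Phi$ be rational with
$|\Phi(w)|\le e^h$ for $|w|\le e^s$. Suppose that $T_n=\Phi(C_n)$,
where $C_n$ is a polynomial in $A_n$ and $\|C_n\|\le1$. Define $u_n^j$
by
\[
 u_n(z):=\Phi(zC_n)\cdots\Phi(zC_1)u_0=\sum_{j\ge0}u_n^jz^j.
\]
Then $u_n^j\in\cK_j$, and for all $n\le N$ and $k\ge0$
\begin{equation}\label{babenko}
 \Big\|u_n-\sum_{j=0}^k\big(1-e^{-2s(k+1-j)}\big)u_n^j\Big\|
 \le e^{Nh-s(k+1)}\|u_0\|.
\end{equation}
\end{lemma}

\begin{proof}
Expanding $\Phi$ at zero shows that $u_n^j$ is a linear combination of
products of $j$ of the matrices $C_1,\dots,C_n$ applied to $u_0$, so
that $u_n^j\in\cK_j$. The function $u_n(z)$ is holomorphic in a
neighborhood of the disc $|z|\le e^s$, and $u_n(1)=u_n$. Von Neumann's
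inequality for $w\mapsto\Phi(zw)$ gives
$\|u_n(z)\|\le e^{Nh}\|u_0\|$ on this disc. We average
$e^{-i(k+1)\theta}u_n(e^{s+i\theta})$ over $\theta$ against the Poisson
kernel $\sum_{l\in\mathbb Z}e^{-s|l|}e^{il\theta}$, which is positive
and has mean one, and obtain
\[
 \Big\|\sum_{j\ge0}e^{sj-s|j-k-1|}u_n^j\Big\|\le e^{Nh}\|u_0\|.
\]
After multiplication by $e^{-s(k+1)}$, the coefficient of $u_n^j$ is
$1$ for $j>k$ and $e^{-2s(k+1-j)}$ for $j\le k$. This is
(\ref{babenko}).
\end{proof}

For symmetric problems, a M\"obius transformation is sufficient.

\begin{lemma}\label{lem:moebius}
Let $R$ satisfy (\ref{astable}) with $\gamma<\infty$. For $h>0$ define
$s>0$ by
\begin{equation}\label{sh}
 \cosh s=\cosh h+\gamma^{-1}\sinh h.
\end{equation}
Then $E_k^{\mathrm{sym}}(N)\le e^{Nh-s(k+1)}$. For backward Euler, the
same bound holds for $E_k^{\mathrm{acc}}(N)$.
\end{lemma}

\begin{proof}
We define $a\in(-1,1)$ and $r\in(0,1)$ by
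\[
 \artanh a+\artanh r=\artanh e^{-h},\qquad
 \artanh a-\artanh r=\artanh(\alpha e^{-h}).
\]
Subtracting these equations and applying $\coth$ gives
$\frac{1+r^2}{2r}=\frac{e^h-\alpha e^{-h}}{1-\alpha}$, which equals the
right hand side of (\ref{sh}). Hence $r=e^{-s}$. The function
\[
 \Phi(w):=e^h\frac{a+rw}{1+arw}
\]
is bounded by $e^h$ for $|w|\le e^s$. It maps $[-1,1]$ onto
$[\alpha,1]$, and the closed unit disc onto the disc with this
diameter. For a symmetric problem, $T_n$ is symmetric with spectrum in
$[\alpha,1]$, so that $C_n:=\Phi^{-1}(T_n)$ has norm at most one. For
backward Euler, $R$ maps the left half plane into the disc with
diameter $[\alpha,1]=[0,1]$. Applying (\ref{cayley}) to
$\Phi^{-1}\circ R$ instead of $R$ then gives $\|\Phi^{-1}(T_n)\|\le1$
for every accretive problem. Lemma~\ref{lem:upper} completes the proof.
\end{proof}

\begin{remark}\label{rem:algorithm}
This bound is attained with only $N$ solves per round. Comparing
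coefficients in $(I+arzC_n)u_n(z)=e^h(aI+rzC_n)u_{n-1}(z)$ gives
\[
 u_n^j=ae^hu_{n-1}^j+(T_n-ae^hI)(e^hI-aT_n)^{-1}
 \big(e^hu_{n-1}^{j-1}-au_n^{j-1}\big),
\]
with $u_n^{-1}=0$, $u_0^0=u_0$ and $u_0^j=0$ for $j\ge1$. For each $j$,
the last term is computed for all $n$ in parallel. For DG, this takes
one solve with the block $D_n-ae^{-h}N_\tau\otimes I$. What remains is
a recurrence with the scalar coefficient $ae^h=\Phi(0)\in(\alpha,1)$,
which a parallel prefix sum evaluates in $O(\log N)$ steps of vector
operations.
\end{remark}

For accretive problems and higher degrees, we use the Cayley transform.

\begin{lemma}\label{lem:cayley}
For DG of fixed degree $p\ge1$, we have, as $\delta\to0^+$ and
uniformly in $N$ and $k$ with $k+1\ge N\delta$,
\[
 E_k^{\mathrm{acc}}(N)\le\exp\big(-(1+o(1))\beta_pN\delta^{2p+2}\big).
\]
\end{lemma}

\begin{proof}
We take $\Phi$ and $C_n$ from (\ref{cayley}), and
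$s:=(2p+2)\beta_p\delta^{2p+1}$. Then $\Phi(1)=0$, and $\Phi(w)=R(z)$
for $w=(z+\delta)/(z-\delta)$. The condition $|w|\le e^s$ is equivalent
to $2\delta\Re z\le\tanh(s)(|z|^2+\delta^2)$, and thus implies
\begin{equation}\label{region}
 \Re z\le(p+1)\beta_p\delta^{2p}(|z|^2+\delta^2).
\end{equation}
Since $p\ge1$, Lemma~\ref{lem:pade}(i) shows that the points satisfying
both (\ref{region}) and $|R(z)|\ge1$ tend to zero uniformly as
$\delta\to0$. In particular they include no pole. For these points we
write $|z|^2=v\delta^2$, and obtain from (\ref{local}) and
(\ref{region})
\[
 \ln|R(z)|\le\beta_p\delta^{2p+2}
 \big[(1+o(1))(p+1)(v+1)-(1-o(1))v^{p+1}\big].
\]
The maximum of $(p+1)(v+1)-v^{p+1}$ over $v\ge0$ is $2p+1$, and it
depends continuously on the two coefficients. Lemma~\ref{lem:upper}
therefore applies with $h=(2p+1+o(1))\beta_p\delta^{2p+2}$. The
statement follows from $s(k+1)\ge(2p+2)\beta_pN\delta^{2p+2}$.
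\end{proof}

\subsection{Sharp estimates}

We now let $N\to\infty$ for a fixed scheme. The tolerance may depend on
$N$, subject to
\begin{equation}\label{tol}
 0<\varepsilon\le\varepsilon_0<1,\qquad L:=\ln(1/\varepsilon)=o(N),
\end{equation}
with $\varepsilon_0$ fixed. This covers fixed tolerances, and also
tolerances that decrease like a power of $1/N$.

\begin{theorem}[Symmetric problems]\label{thm:sym}
Let $R$ satisfy (\ref{astable}).
\begin{itemize}
\item[(i)] If $\gamma<\infty$ and (\ref{tol}) holds, then
\[
 k^{\mathrm{sym}}(N,\varepsilon)
 =(1+o(1))\sqrt{2\gamma N\ln(1/\varepsilon)}.
\]
If $1\le\gamma<\infty$, as for every DG scheme, then also
$k^{\mathrm{sym}}(N,\varepsilon)\le\sqrt{2\gamma N\ln(1/\varepsilon)}$
for all $N$ and all $\varepsilon\in(0,1)$.
\item[(ii)] If $\gamma=\infty$, then
$k^{\mathrm{sym}}(N,\varepsilon)=N$ for all $N$ and all
$\varepsilon\in(0,1)$.
\end{itemize}
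The same statements hold for the class of symmetric problems of
Clifford type.
\end{theorem}

\begin{proof}
For the upper bounds in (i) we use Lemma~\ref{lem:moebius} with
$h=L/N$. It gives $E_k\le\varepsilon$ as soon as $k+1\ge2L/s$, and
hence $k^{\mathrm{sym}}\le2L/s$. As $h\to0$, equation (\ref{sh}) shows
that $s=(1+o(1))\sqrt{2h/\gamma}$. If $\gamma\ge1$, then for all $h>0$
\[
 e^{s^2/2}\ge\cosh s\ge\cosh(h/\gamma)+\sinh(h/\gamma)=e^{h/\gamma},
\]
so that $s\ge\sqrt{2h/\gamma}$. Both upper bounds follow.

For the lower bound let $c:=\frac{1+\alpha}2$ and
$d:=\frac{1-\alpha}2$. For small $\phi>0$, the circle with diameter
$[\alpha,1]$ contains the point $g(\phi)e^{i\phi}$ with
\[
 g(\phi)=c\cos\phi+\sqrt{d^2-c^2\sin^2\phi}
 =1-\frac{c}{2d}\phi^2+O(\phi^4).
\]
With $\beta:=1/(2\gamma)$ and $q:=2$ we thus have
\begin{equation}\label{loss}
 \ln g(\phi)=-(\beta+o(1))\phi^q\qquad\text{as }\phi\to0^+.
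\end{equation}
We show, for any $\beta>0$ and $q\ge2$, that (\ref{loss}) and
Lemma~\ref{lem:lower} imply
\begin{equation}\label{general}
 k(N,\varepsilon)\ge(1-o(1))N\phi_*,\qquad
 \phi_*:=\Big(\frac{L}{\beta N}\Big)^{1/q}.
\end{equation}
To this end we fix $\eta\in(0,1)$ and choose
\[
 \phi:=(1-\eta)\phi_*,\quad m:=\lceil\phi^{-1/2}\rceil,\quad
 M:=\lfloor N/m\rfloor,\quad k:=\lfloor(1-\eta)N\phi\rfloor,\quad
 t:=\eta N\phi/3.
\]
By (\ref{tol}) we have $\phi\to0$, and for large $N$ the quantity
$N\phi^2\ge N\phi^q=(1-\eta)^qL/\beta$ is bounded away from zero.
Consequently $m\to\infty$, $m\phi\to0$ and $m=O(N^{1/4})$. It follows
that $\frac M2\sin(2m\phi)=(1+o(1))N\phi$. Since
$k+2t\le(1-\eta/3)N\phi$, condition (\ref{cond}) holds for large $N$.
Next,
\[
 \frac{t^2}M\ge\frac{\eta^2}9mN\phi^2
 \ge\frac{\eta^2(1-\eta)^q}{9\beta}\,mL,
\]
so that $2e^{-t^2/M}=o(\varepsilon)$. Finally, (\ref{loss}) gives for
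large $N$
\[
 g(\phi)^N=\exp\big(-(1+o(1))(1-\eta)^qL\big)
 \ge\varepsilon^{1-\eta}\ge\varepsilon_0^{-\eta}\varepsilon .
\]
Lemma~\ref{lem:lower} thus yields $E_k>\varepsilon$, and therefore
$k(N,\varepsilon)\ge k+1>(1-\eta)^2N\phi_*$. Since $\eta$ was
arbitrary, this proves (\ref{general}). In the present case
$N\phi_*=\sqrt{2\gamma NL}$, which gives (i).

For (ii) we have $\alpha=-1$. We take $M=N$ and $u_0=e_\emptyset$, and
define $A_n$ by (\ref{symA}) with $X=b_n+b_n^\top$. By
Lemma~\ref{lem:clifford}, the vector $e_{\{1,\dots,N\}}$ is orthogonal
to $\cK_{N-1}$. Its coefficient in $u_N$ has modulus
$\big|\frac12(R(-x_1)-R(-x_2))\big|^N$, which tends to one as $x_1\to0$
and $R(-x_2)\to-1$. Hence $E_{N-1}\ge1$.

All examples used are of Clifford type, which proves the last
statement.
\end{proof}

Case (ii) contains Crank--Nicolson and all Gauss methods with an odd
number of stages, since $R(\infty)=-1$ for these schemes. A-stability
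alone therefore does not save a single round in the worst case. For DG
the degree affects only the constant. Without symmetry, it changes the
exponent.

\begin{theorem}[Accretive problems]\label{thm:acc}
For DG of fixed degree $p\ge0$ and tolerances satisfying (\ref{tol}),
\[
 k^{\mathrm{acc}}(N,\varepsilon)=(1+o(1))\,N^{\frac{2p+1}{2p+2}}
 \Big(\frac{\ln(1/\varepsilon)}{\beta_p}\Big)^{\frac1{2p+2}},
 \qquad \beta_p=\frac12\Big(\frac{p!}{(2p+1)!}\Big)^2.
\]
\end{theorem}

\begin{proof}
Since $\arg R(iy)=y+O(y^2)$, every small $\phi>0$ is the argument of
some $R(iy)=g(\phi)e^{i\phi}$ with $y=(1+o(1))\phi$. By (\ref{local}),
condition (\ref{loss}) holds with $\beta=\beta_p$ and $q=2p+2$, and the
lower bound is (\ref{general}).

For $p=0$ we have $\gamma=1$ and $\beta_0=1/2$, and the upper bound
follows from Lemma~\ref{lem:moebius} as in the previous proof. For
$p\ge1$ we fix $\eta>0$, and apply Lemma~\ref{lem:cayley} with
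$\delta=(1+\eta)\phi_*$ and $k=\lfloor N\delta\rfloor$. For large $N$
this gives
$E_k\le\exp(-(1+o(1))(1+\eta)^{2p+2}L)\le\varepsilon$.
\end{proof}

We finally return to the method of \cite{GN1}. The matrices in
Lemma~\ref{lem:lower} have exponential size, but for the V-cycle a
polynomial size is enough.

\begin{corollary}\label{cor:vcycle}
Fix $p\ge0$, $\nu\ge1$ and $\varepsilon\in(0,1)$, and let $N=2^\ell$.
Consider the V-cycle that coarsens down to one time step, started from
zero, with any real damping parameters chosen in advance. There are
integers
\[
 j_N=(1+o(1))\frac{\sqrt{2\gamma N\ln(1/\varepsilon)}}
 {(2p+1)(\nu+2)\log_2N}
\]
and symmetric problems with $N_x=O(N^{3/2})$ for which the error at
time $T$ exceeds $\varepsilon\|u_0\|$ after each of the first $j_N$
cycles.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sym} there are a number
$k=(1+o(1))\sqrt{2\gamma NL}$ and a symmetric problem of Clifford type
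with $\dist(u_N,\cK_k)>\varepsilon\|u_0\|$. The entries of
$\psi\psi^\top$ have degree at most $2p$. On any level, the
$N_x\times N_x$ blocks of a matrix $D_n$ therefore lie in the algebra
generated by $I$ and the $2p+1$ averages $\int t^iA(t)\,dt$,
$0\le i\le2p$, taken over the corresponding time step. The same is true
for $D_n^{-1}$, which is a polynomial in $D_n$. By
Lemma~\ref{lem:clifford}, a smoothing step (\ref{jacobi}) or the
coarsest solve increases the index of the spaces $\cK_i$ containing all
coefficient vectors by at most $2p+1$. A residual increases it by at
most one. One cycle thus increases it by at most
\[
 \ell\big((2p+1)\nu+1\big)+2p+1\le(2p+1)(\nu+2)\ell,
\]
and we can take $j_N:=\lfloor k/((2p+1)(\nu+2)\ell)\rfloor$.

It remains to reduce the dimension. Consider all block systems solved
in these $j_N$ cycles and in the sequential solution of (\ref{dg}).
Together with $u_0$, the coefficient vectors of their solutions span a
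space of dimension $O(Nj_N+N)=O(N^{3/2})$. Let the columns of $V$ be an
orthonormal basis of this space. We replace $A_n$ by the symmetric
positive definite matrix $V^\top A_nV$, and $u_0$ by $V^\top u_0$. With
$\mathbf V:=I\otimes V$, each of the above equations
$D_n\mathbf y=\mathbf r$ implies
$(\mathbf V^\top D_n\mathbf V)\mathbf V^\top\mathbf y
=\mathbf V^\top\mathbf r$, and the new blocks are invertible. All
iterates have their coefficient vectors in the range of $V$. By
induction over the operations of the cycles, the iterates and residuals
of the new problem are therefore the old ones multiplied by
$\mathbf V^\top$. The same holds for the exact solution, so that the
errors keep their norms.
\end{proof}

\section{Numerical example}\label{sec:num}

The scaling tests in \cite{GN1} use the tolerance $10^{-8}$, with
$N=2^{20}$ for strong scaling and up to $N=2^{30}$ for weak scaling. We
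evaluate our worst case bounds for these values, for symmetric problems
and DG of even degree. The numbers below come from the formulas above;
they are not measurements.

We have $\alpha=0$, and hence $g=\cos\phi$ in Lemma~\ref{lem:lower}.
With $\phi=6/\sqrt N$ and $t=5\sqrt M$, we obtain for both values of
$N$
\[
 g^N-2e^{-t^2/M}\ge(1-18/N)^N-2e^{-25}>1.5\cdot10^{-8}.
\]
Any $k<\frac M2\sin(2m\phi)-10\sqrt M$ is thus insufficient.
Table~\ref{tab} compares the resulting lower bounds, rounded down, with
the upper bound of Theorem~\ref{thm:sym}. For $N=2^{30}$ they differ by
less than ten percent.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|r|r}
\hline
$N$ & $M$ & $m$ & $2m\phi$ & lower bound & upper bound\\ \hline
$2^{20}$ & $2^{14}$ & $2^{6}$ & $3/4$ & $4\,300$ & $6\,215$\\
$2^{30}$ & $2^{20}$ & $2^{10}$ & $3/8$ & $181\,700$ & $198\,892$\\ \hline
\end{tabular}
\caption{Bounds for $k^{\mathrm{sym}}(N,10^{-8})$ for DG of even
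degree.}\label{tab}
\end{table}

For $p=0$, $\nu=2$ and $N=2^{30}$, the count in the proof of
Corollary~\ref{cor:vcycle} gives at most $120$ rounds per V-cycle. More
than $1500$ cycles are therefore needed in the worst case, whereas an
error reduction by $1/2$ per cycle would require only $27$.

\section{Conclusions}\label{sec:con}

We have determined the asymptotically optimal number of rounds of
spatial solves for time dependent operators of arbitrary size. For DG
and symmetric positive definite operators, it grows like $\sqrt N$ at a
fixed tolerance. An iteration that uses only the individual operators
and a scalar recurrence attains it, so that averaged coarse operators
do not improve even the leading constant in the worst case.

Our lower bounds hold in the model of Definition~\ref{def:rounds} and
Remark~\ref{rem:blackbox}. They are compatible with the constant
coefficient results of \cite{GN1,GN2}, and also with \cite{NS}, since
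the ratio $x_2/x_1$ in (\ref{symA}) is unbounded. The matrices in our
examples are not derived from a differential operator. Whether the same
barrier is reached by finite element matrices of a scalar diffusion
equation remains open.

\end{document}
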